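# TOPOLOGY INFERENCE: HOW MUCH ACTION AT A DISTANCE CAN A MULTICAST TREE SURVIVE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bowden and Veitch showed that multicast losses generically determine the tree when dependence is confined to sibling links. We add a hidden network-wide regime taking κ values, and find how large κ can be. With infinite data, m receivers and bounded degree, generic models on two trees can be told apart up to Θ(2^m/(2^e+m)) regimes and no further. Here e measures, in receivers, the height of the lowest disagreement between the trees. Failure can therefore occur far below the parameter count. Some pairs of arbitrarily large binary trees are confused by two regimes, whereas a large complete binary tree generically withstands order 2^{3m/4} regimes against all binary rivals.

## 1. MULTICAST TOMOGRAPHY

### Definitions and notation

- A tree T has a source 0, whose only child is node 1, and a set R of m labelled receivers at its leaves.
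- Every node other than the source and the receivers has between 2 and Δ children.
- The children of k are c(k), and R(k) is the set of receivers at or below k.
- A *block* is a union of sets R(k) over some set of siblings. The family of blocks is 𝓑(T). It includes ∅, R and all singletons.
- We have |𝓑(T)| ≤ N := (2^Δ−2)m.
- The family 𝓑(T) determines T: the sets R(k) are the nonempty blocks that are nested with, or disjoint from, every block.

### Probing

- Z_k = 1 if the link into k passes the probe, and X_k = 1 if the probe reaches k.
- A probe is recorded by its *loss set* y = {r ∈ R : X_r = 0}, whose law is f_R.
- For A ⊆ R, let I_A(y) = 1 if A ⊆ y, and 0 otherwise.
- Models with the same f_R are *measurement equivalent*. A class is *topologically determinate* if its equivalent models always share a tree.

As in [1], infinite data means that f_R is known.

## 2. PREVIOUSLY

### Independent and jump independent links

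- For classical models, with independent links, f_R determines the link rates [2] and the tree [3].
- Bowden and Veitch [1] introduced *jump independent* (JI) models. Given X_k = 1, the vector X_{c(k)} is independent of the nodes that do not descend from k.
- The parameters of a JI model are the laws of X_{c(k)} given X_k = 1, and f_R is a polynomial in them.
- Removing a null set of parameters leaves their topologically determinate class AJI. Direct dependence between distant links is excluded by design.

### Mixtures in phylogenetics

- A mixture on one tree can imitate another tree [4].
- For the q-state general Markov model, fewer than q^{⌈m/4⌉−1} components on a common binary tree are generically identifiable [5]. See [6] for other substitution models, and [7] for limits obtained by counting dimensions.
- Loss is absorbing, so loss models form a null subfamily of general Markov models. The generic result of [5] does not apply to them.

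### Borrowed tools

- Step 1 of Lemma 3 adapts the stationarity argument of Ådlandsvik, Nenashev, and Taveira Blomenhofer and Casarotti (see [8]). A related nondefectivity criterion for toric varieties is in [9].
- Step 3 of that lemma is the footprint bound of coding theory [10].

## 3. REGIME MODELS

Time of day or a large traffic event can change loss rates everywhere at once.

**Definition (Regime models).** A *κ-regime model* on T is a mixture of κ JI models on T. The regime of a probe is not observed. The weights and JI parameters range over a product of simplices Θ_κ(T), with Lebesgue measure.

**Definition (Separable trees).** Distinct trees T, T′ on R are *κ-separable* if null sets can be removed from Θ_κ(T) and Θ_κ(T′) so that the remaining models form a topologically determinate class. Let κ\*(T,T′) be the least κ for which this fails.

A family of pairwise separable trees carries a determinate class of full measure on each tree. The theorem of [1] gives κ\* ≥ 2 for every pair.

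### Example 1

In T, node 1 has as children a node v and a receiver b′. Node v has as children a receiver b and a node a, which carries any binary subtree with m−2 receivers. Form T′ by exchanging b and b′.

Take two equally likely classical regimes as follows, where l denotes a link passage rate. Below a, regime i uses the same rates on both trees.

| Tree, regime | Pr(X₁=1) | Pr(X_v=1) | Pr(X_a=1) | l_b | l_{b′} |
|---|---|---|---|---|---|
| T, 1 | 0.9 | 0.8 | 0.5 | 0.9 | 0.3 |
| T, 2 | 0.7 | 0.6 | 0.5 | 0.3 | 0.9 |
| T′, 1 | 0.7 | 0.6 | 0.5 | 0.9 | 0.3 |
| T′, 2 | 0.9 | 0.8 | 0.5 | 0.3 | 0.9 |

The law f_R is determined by the probabilities that all of U receive, for U ⊆ R.

- If U meets R(a), this probability is the same on both trees, regime by regime.
- For U = {b}, {b′} and {b,b′}, both mixtures give 0.45, 0.45 and 0.189.

So the models are equivalent.

### Example 1 lessons

- On either tree, the last three probabilities are linear, of rank 3, in the four values of Pr(X₁=1) and Pr(X_v=1).
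- Hence every nearby classical mixture on one tree has a partner on the other. The failure is not confined to a null set.
- Adding receivers below a does not help.

## 4. THE THRESHOLDS

**Definition (Height of disagreement).** For a set A that is a block of exactly one of T and T′, consider the size of the largest common block inside A. Let e(T,T′) be the minimum of this size over all such A.

Example 1 has e = m−2.

**Theorem 1 (Regime threshold for two trees).** Let T ≠ T′ have at most Δ children per node, and put e = e(T,T′).

(a) The pair is not κ-separable if κ ≥ 2^{m−e}, or if m ≥ 5 and κ ≥ 2^m/(m+1). In both cases every model in some nonempty open subset of Θ_κ(T) is equivalent to a κ-regime model on T′.

(b) Suppose 2^{⌊m/2⌋} ≥ 2^{Δ+1}N, which holds for binary trees with m ≥ 18. The pair is κ-separable whenever

$$\kappa\le \frac{2^{m-\Delta}}{\max(2^e,\,8N)}.$$

(c) For binary trees with 2^e/m → ∞,

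$$(\tfrac12-o(1))\,2^{m-e}\le\kappa^*\le 2^{m-e}.$$

Neither constant can be improved.

In particular, κ\* = Θ(2^m/(2^e+m)) for fixed Δ.

Like AJI, Theorem 1(b) compares generic models with generic models. For binary trees we can also let the rival model be arbitrary. Let g(T) be the largest |R(k)| among the grandchildren k of node 1, so that m/4 ≤ g(T) ≤ m−2.

**Theorem 2 (One tree against all binary rivals).** Let T be binary, with m ≥ 160 and g = g(T).

(a) If κ ≤ 2^{m−g}/5, then almost every κ-regime model on T is equivalent to no κ-regime model on any other binary tree.

(b) If κ ≥ 2^{m−g}, this fails on a nonempty open set of models.

| Pair of binary trees, m = 64 | e | Threshold |
|---|---|---|
| Example 1 | 62 | κ\* = 2 |
| Complete trees, quarters paired differently | 16 | 2⁴⁶ < κ\* ≤ 2⁴⁸ |
| Trees with different pairs of sibling receivers | 1 | 2⁵² < κ\* ≤ 2⁵⁸ |

**Table:** Examples of thresholds. Counting parameters would suggest 2⁵⁷ in every row.

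## 5. PRODUCT FORM OF JI MODELS

A *product form* for T is a function

$$p(y)=\prod_{A\in\mathcal B(T),\ A\subseteq y}t_A,\qquad t_A>0.$$

**Lemma 1 (Product form).** A strictly positive law is the receiver law of a JI model on T if and only if it is a product form for T. Every JI receiver law is a limit of such laws.

**Proof.** Call k *lit* if R(k) ⊄ y, and let J_v(y) be the set of lit children of v.

- *JI gives a product form.* Since f_R depends only on the JI parameters, we may take the sibling groups Z_{c(v)} to be independent. For y ≠ R, the loss set equals y exactly when two things happen at each lit non-receiver v: the links to J_v(y) pass, and no passing path leads from v through another child to a receiver.

  For different v these events involve different sibling groups. So log f_R(y) = Σ_v ψ_v(J_v(y)) for some functions ψ_v, where ψ₀(∅) = log f_R(R) and ψ_v(∅) = 0 otherwise. A function of J_v(y) is a polynomial in the I_{R(k)}, k ∈ c(v), and hence a linear combination of the I_A over blocks A.

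- *A product form is JI.* Draw y from p, and let Z_k = X_k indicate that k is lit, for k ≠ 0. Given that v is lit, each block inside y lies within R(v) or is disjoint from it. Thus y∩R(v) and y∖R(v) are conditionally independent, which gives jump independence.

- *Limits.* Interior JI parameters give strictly positive laws. ∎

For binary T there are 2m blocks, so the JI laws have dimension 2m−1. Classical models have 2m−1 identifiable rates [2]. The laws of any nonempty open set of classical models are therefore Zariski dense in the JI laws.

### From models to varieties

Fix κ. Throughout, "generic" means outside a null set.

- Let 𝓛(T) be the set of receiver laws of κ-regime models on T.
- Let Σ(T) be the complex Zariski closure of the sums p₁+…+p_κ of product forms. It is an irreducible cone. By Lemma 1 it is also the Zariski closure of the cone over 𝓛(T).
- The derivative of such a sum with respect to log t_{i,A} is p_iI_A. At generic parameters these functions span the tangent space of Σ(T) (Terracini's lemma).

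**Lemma 2 (Two criteria).**

(i) If Σ(T) ⊄ Σ(T′), almost every model on T has its law outside 𝓛(T′). In particular, Σ(T) ≠ Σ(T′) implies κ-separability.

(ii) If 𝓛(T), 𝓛(T′) and their intersection have the same dimension r, the pair is not κ-separable. Moreover, a nonempty open subset of Θ_κ(T) has its laws in 𝓛(T′).

**Proof.** (i) Some homogeneous polynomial vanishes on Σ(T′) but not on Σ(T). Composed with f_R, it is a nonzero polynomial on Θ_κ(T), so its zero set is null.

(ii) We use two facts about semialgebraic sets [12]. Taking the closure adds a set of smaller dimension. A set of dimension r is locally an r-manifold outside a subset of smaller dimension.

Let U be the open dense set of interior points of Θ_κ(T) at which the map f_R has its maximal rank r. Define U′ likewise. By the first fact, f_R(U)∩f_R(U′) has dimension r. By the second, it contains a law near which 𝓛(T)∪𝓛(T′) is an r-manifold.

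Near preimages of this law in U and U′, both parameter maps are submersions into that manifold. Their images therefore share a neighbourhood of the law. After null sets of parameters are removed, each image still has full measure in this neighbourhood, so the images still meet. ∎

## 6. IDENTIFIABILITY FAILURE: TOO FEW LOSS SETS

A block B lies inside only 2^{m−|B|} loss sets. Each regime has a parameter that affects these loss sets and no others. With enough regimes their probabilities become free, and the evidence about blocks above B is erased.

**Proof of Theorem 1(a).** Suppose κ ≥ 2^{m−e}. Call a common block *large* if it has at least e receivers. Let Y be the collection of loss sets that contain a large block.

- Every block belonging to just one tree contains a large block. So a loss set outside Y contains only common blocks that are not large.
- Outside Y, the sum p₁+…+p_κ is therefore the same polynomial map Φ for both trees. Let r be its generic rank. Then Σ(T) and Σ(T′) have dimension at most r+|Y|.
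- Consider the submodel in which t_{i,A} = 1 for every block A that is not common. Its image lies in the cones over both 𝓛(T) and 𝓛(T′).
- For a large block B, the derivatives p_iI_B vanish outside Y. The values p(y), y ⊇ B, are distinct monomials in the parameters, and there are at most κ of them. Hence, generically, the p_iI_B span all functions supported on {y : y ⊇ B}.
- Together these derivatives span all functions supported on Y. The remaining parameters give rank r outside Y.

The image of the submodel thus has dimension r+|Y|, and Lemma 2(ii) applies.

Now suppose m ≥ 5 and κ ≥ 2^m/(m+1). By [11], for m ≥ 5 the sums of κ rank-one tensors in (ℂ²)^{⊗m} have dimension min(2^m, κ(m+1)). So mixtures of κ laws with independent receivers already fill an open part of the simplex. They lie in both 𝓛(T) and 𝓛(T′), and Lemma 2(ii) applies again. ∎

## 7. KEEPING THE REGIMES APART

- A *complex* K is a collection of loss sets closed under taking subsets.
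- On K, the I_A with A ∈ K form a basis of all functions. The other I_A vanish.
- Let H be the group of functions y ↦ t_∅∏_{r∈y}t_r with positive parameters. These are product forms for every tree.
- Their values are distinct monomials. So on any collection Y of loss sets, j generic members of H have rank min(j,|Y|).

**Definition (Free family).** A family 𝓔 ⊆ K is *free on K* if, for generic p₁,…,p_{κ+1} ∈ H, the functions p_iI_A with A ∈ 𝓔 are linearly independent on K.

**Lemma 3 (A Hall condition for freeness).** Let K be a complex, 𝓔 ⊆ K and ν = |𝓔|. Suppose that, for every 𝓐 ⊆ 𝓔, at least |𝓐|(κ+ν) members of K contain a member of 𝓐. Then 𝓔 is free on K.

**Proof.** Work with functions on K. Let F be the span of the I_A, A ∈ 𝓔. For **p** ∈ H^j put W(**p**) = p₁F+…+p_jF, and let a_j be the generic dimension of F∩W(**p**). Then 0 = a₀ ≤ a₁ ≤ … ≤ ν.

Since H is a group, dividing by p_{j+1} shows that adding a generic p_{j+1}F raises the dimension of W by ν−a_j. It is therefore enough to prove a_κ = 0. Suppose not. Then a_j = a_{j+1} = d ≥ 1 for some j < κ+ν.

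*Step 1: the intersection is a fixed space.* For j+1 generic points, F∩W contains the corresponding space for any j of them. The dimensions agree, so the spaces are equal. Exchanging points one at a time, two generic j-tuples give the same intersection. Hence F∩W(**p**) equals one fixed d-dimensional space F₀ for almost every **p** ∈ H^j.

*Step 2: its support is small.* Let Y be the union of the supports of the functions in F₀, and let ℝ^Y be the space of functions supported on Y.

For q ∈ H, Step 1 applied to q⁻¹**p** gives qF₀ ⊆ W(**p**) for almost every **p**. Finitely many q span all functions on K. So ℝ^Y ⊆ W(**p**) generically.

It follows that F∩ℝ^Y = F₀, and that the restrictions of F and W(**p**) to K∖Y meet only in 0. The same is then true with fewer than j points. So on K∖Y each of the j summands adds ν−d dimensions. Therefore

$$|Y|+j(\nu-d)=\dim W(\mathbf p)\le j\nu,$$

and |Y| ≤ jd < d(κ+ν).

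*Step 3: its support is large.* Order subsets of R by size, and then lexicographically. Choose a basis φ₁,…,φ_d of F₀ with distinct leading terms I_{A₁},…,I_{A_d}.

For each y ∈ K that contains some A_i, choose one such i. The function I_{y∖A_i}φ_i is supported on Y and has leading term I_y. These functions are independent, so the hypothesis gives |Y| ≥ d(κ+ν). This contradicts Step 2. ∎

The additive term ν is too costly for very large blocks. These will be added one at a time.

**Lemma 4 (Adding a block).** Let K ⊂ K′ be complexes, with 𝓔 free on K. Suppose that A ∈ K′∖K, that every member of K′∖K contains A, and that |K′∖K| > κ. Then 𝓔∪{A} is free on K′.

**Proof.** Take a linear relation on K′. Since I_A vanishes on K, the coefficients belonging to 𝓔 are zero. What remains is a relation among p₁,…,p_{κ+1} on at least κ+1 loss sets, so it is trivial. ∎

**Lemma 5 (A visible block).** Let K be a complex on which 𝓑(T′)∩K is free. Suppose D ∈ K is a block of T but not of T′. Then Σ(T) ≠ Σ(T′). If in addition 𝓑(T′)∩K ⊆ 𝓑(T), then Σ(T) ⊄ Σ(T′).

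**Proof.** Restrict all functions to K, and replace the two varieties by the closures of their projections. Let F be the span of the I_A with A ∈ 𝓑(T′)∩K.

Take generic product forms p₁,…,p_{κ+1} for T′. Freeness is the nonvanishing of a minor, and H consists of product forms. So the sum of the κ+1 spaces p_iF is direct. Put W = p₁F+…+p_κF.

We claim that p₁I_D ∉ W. Ranks are generically constant, so otherwise this membership would hold for every choice of κ indices that includes 1. Directness would then force p₁I_D ∈ p₁F. But I_D ∉ F, because D ∈ K. This proves the claim.

- Suppose the varieties are equal. The variety of T is invariant under multiplication by s^{I_D}, s > 0. Differentiating at s = 1 shows that I_D(p₁+…+p_κ) lies in the tangent space W. Replacing p₁ by 2p₁ leaves W unchanged. Subtracting gives p₁I_D ∈ W, a contradiction.
- Under the additional hypothesis, the p_i are also product forms for T on K. At this point the derivatives for T span a space containing W and p₁I_D. So the projection of Σ(T) has larger dimension than that of Σ(T′). ∎

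## 8. COUNTING LOSS SETS

In this section blocks are those of T′, unless stated otherwise.

**Definition (Exposed block).** For a block A ≠ ∅, R, let v be the lowest node with R(v) ⊋ A. Then A is a union of some of the sets R(k), k ∈ c(v). Call the others its *neighbours*. A loss set *exposes* A if it contains A and contains no neighbour of A. Every loss set exposes ∅.

A uniformly random y exposes A with probability γ_A2^{−|A|}, where

$$\gamma_A=\prod_{\text{neighbours }C}(1-2^{-|C|})\ \ge\ 2^{1-\Delta}.$$

We need two properties.

- **(E1)** If y exposes A, every block B ⊆ y that meets A lies inside A. Indeed, a block that meets A without lying inside it contains a neighbour. In particular, distinct exposed blocks are disjoint.
- **(E2)** Given that y exposes A, a set B disjoint from A lies in y with probability at most 2^{−|B|}. This is Harris's inequality: under a product measure, an increasing event and a decreasing event are nonpositively correlated.

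Let K_h be the complex of loss sets containing no block with more than h receivers.

**Proposition 6 (Freeness up to height h).** Let 1 ≤ s ≤ h < m and η = 1−N2^{−s}. Suppose that

$$\kappa+N\le \eta\,2^{m-s-\Delta+1},\tag{1}$$

$$\kappa<\eta\,\gamma_A\,2^{m-|A|}\quad\text{for every block with } s<|A|\le h.\tag{2}$$

Then 𝓑(T′)∩K_h is free on K_h.

**Proof.** *Blocks of size at most s.* Draw y uniformly. Independently, mark each block B with probability min(1, 2^{|B|−s}). For |A| ≤ s, let E_A be the event that:

- y exposes A, and A is marked;
- no other marked block disjoint from A lies in y.

By (E2) and a union bound, Pr(E_A) ≥ ηγ_A2^{−s}. By (E1), the events E_A are pairwise disjoint. Blocks larger than s are always marked, so (E1) also shows that E_A implies y ∈ K_s.

Hence, for any family 𝓐 of blocks of size at most s, at least |𝓐|η2^{m−s−Δ+1} members of K_s contain a member of 𝓐. By (1) and Lemma 3, these blocks are free on K_s.

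*Larger blocks.* List the blocks larger than s in order of size. Admit those of size at most h one at a time. At each stage, use the complex of loss sets containing no listed block that is still to be admitted.

When A is admitted, the new loss sets all contain A, and A is one of them. By (E1), they include every y that exposes A and contains no listed block disjoint from A. By (E2), there are at least ηγ_A2^{m−|A|} such y. So (2) and Lemma 4 apply at each stage. ∎

**Proof of Theorem 1(b) and (c).** Among the sets attaining the minimum that defines e, choose D minimal under inclusion. Exchanging the trees if necessary, D is a block of T and not of T′.

By minimality, every block of either tree properly inside D is common, and so has size at most e. Hence D ∈ K_h for all h ≥ e. By Lemmas 5 and 2(i), the pair is κ-separable whenever (1) and (2) hold for some s ≤ h with e ≤ h < m.

*Part (b).* Take h = max(e, ⌈log₂4N⌉) and s = min(h, ⌊m/2⌋).

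- The hypothesis on m gives h < m, η ≥ 3/4 and N ≤ 2^{m−s−Δ−1}.
- The hypothesis on κ gives κ ≤ 2^{m−h−Δ}.

Both (1) and (2) follow.

*Part (c).* The upper bound is part (a). For the lower bound take h = e and s = min(e, ⌊m/2⌋). Then η → 1, γ_A ≥ 1/2 and N = o(2^{m−s}). So (1) and (2) hold for κ ≤ (1/2−o(1))2^{m−e}.

*The constant 1/2 is attained.* In Example 1, an open set of classical mixtures on each tree has its laws in 𝓛(T)∩𝓛(T′). By the remark after Lemma 1, these laws have the full dimension of 𝓛(T) and of 𝓛(T′) respectively. Lemma 2(ii) gives κ\* = 2 = 2^{m−e}/2.

*The constant 1 is attained asymptotically.* Take two complete binary trees with the same four quarter subtrees, paired differently. Then e = m/4. Use h = e and s = e−1. Condition (2) now concerns only the quarters, for which γ_A = 1−2^{−m/4}. Hence κ\* = (1−o(1))2^{3m/4}. ∎

### What survives

For binary T, let T[h] be the forest of nodes whose children each have at most h receivers. Nodes are identified with their receiver sets.

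**Corollary 7 (Regimes erase the tree from the top).** Let T ≠ T′ be binary, with m ≥ 18. Let 2^h ≥ 16m and κ = 2^{m−h−2} ≥ 1. If T[h] ≠ T′[h], the pair is κ-separable. If T[h+1] = T′[h+1], it is not.

**Proof.** By Theorem 1, it suffices to show, for every h, that T[h] ≠ T′[h] exactly when e ≤ h.

If e ≤ h, the block D above belongs to just one of the forests. Conversely, let A belong to T[h] but not to T′[h]. Either A is not a block of T′, or it has a child in T′ of size greater than h, which is then not a block of T. In both cases some block of just one tree contains only common blocks of size at most h. ∎

## 9. ALL BINARY RIVALS

**Proof of Theorem 2(b).** Take a grandchild of node 1 with g receivers. Exchange its sibling with the sibling of its parent. The resulting binary tree T′ has e(T,T′) = g, so Theorem 1(a) applies. ∎

**Proof of Theorem 2(a).** Fix a binary T′ ≠ T. There are finitely many choices, so by Lemma 2(i) it suffices to show that Σ(T) ⊄ Σ(T′). In a binary tree the nonempty blocks are just the sets R(k).

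*Setting up.* Let D be a smallest block of T that is not a block of T′. Let b be the size of its larger child. Since D ≠ R, we have b ≤ g.

List the blocks of T with sizes between 2 and b as A₁,…,A_u, in order of size. They are smaller than D, so they are common, and the two trees agree below each of them.

At stage j, call ∅, the singletons and A₁,…,A_j *settled*. Let K^j be the complex of loss sets containing no unsettled block of T′. We show by induction that the settled blocks are free on K^j.

*Stage 0.* Suppose T′ has α pairs of sibling receivers. Then K⁰ consists of the loss sets containing no such pair, so

$$|K^0|=3^\alpha2^{m-2\alpha}\ge3^{m/2}.$$

Each receiver belongs to at least a third of these sets. Lemma 3 therefore applies if 3^{m/2−1} ≥ (m+1)(κ+m+1). Since κ ≤ 2^{3m/4}/5 and 3^{m/2} = (9/8)^{m/4}2^{3m/4}, this holds for m ≥ 160.

*Stage j.* Put a = |A_j| ≤ g. Call the maximal settled blocks *pieces*. They partition R, and A_j is one of them. Let β be their number.

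- The top two levels below node 1 divide R into at most four blocks of T, each of size at most g.
- If one of these is settled, it lies in a single piece. Otherwise it contains a minimal unsettled block of T, which has size at least a and consists of two pieces. It then contains at most 2+g−a pieces in all.
- Hence β ≤ 8+4(g−a).

The minimal unsettled blocks of T′ are disjoint, and each consists of two pieces. So there are at most β/2 of them.

Draw y uniformly subject to A_j ⊆ y. These minimal blocks lie in y independently. Each does so with probability at most 1/4, except possibly one containing A_j, which does so with probability at most 1/2. If none lies in y, then y ∈ K^j∖K^{j−1}. Therefore

$$|K^j\setminus K^{j-1}|\ \ge\ 2^{m-a}\cdot\frac12\Big(\frac34\Big)^{3+2(g-a)}
=\frac{27}{128}\Big(\frac98\Big)^{g-a}2^{m-g}\ >\ \kappa .$$

Lemma 4 completes the induction.

*Conclusion.* The blocks of T′ in K^u are the settled ones, and all of them are blocks of T.

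Both children of D are blocks of T′. A block of T′ inside D that met both would equal D, which is excluded. So every block of T′ inside D lies inside one child and is settled. Thus D ∈ K^u, and the second part of Lemma 5 gives Σ(T) ⊄ Σ(T′). ∎

## 10. INFINITE DATA SUMMARY

### Previous work

- With a single JI regime, a class of full measure determines the tree [1].

### This work

- For the class of all binary trees with m ≥ 3 receivers, that result cannot be extended even to two regimes.
- For two trees of bounded degree, it extends to Θ(2^m/(2^e+m)) regimes and no further.
- For a large binary tree against arbitrary binary rivals, the generic limit is 2^{m−g(T)}, to within a factor of 5.

### Challenges that remain

- The results concern the single-probe law f_R. They give no efficient algorithm and no bound on the number of probes.
- The negative results exhibit open sets of ambiguous models. They do not say that every model is ambiguous.
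- If regimes persist over many probes, temporal information may recover what f_R loses.
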